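\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\begin{frontmatter}
\title{Low discrepancy for the Euler--Maruyama scheme for SDE by a choice of signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Euler--Maruyama scheme with step $\eta$ for an SDE on $\R^d$ with additive non-degenerate noise and a Lipschitz drift that is dissipative at large distances. An average over $m$ steps has Gaussian fluctuations of order $(m\eta)^{-1/2}$ and, in general, a bias of order $\eta$. We show that both terms can be removed by choosing online the signs of a random fraction $\sqrt\eta$ of the Gaussian increments. Suppose that the derivatives of the drift of orders $1,\dots,d$ are bounded, that $m$ is large and that $m^{-1}\le\eta\le(\ln m)^{-18(d+2)}$. Then, with probability at least $1-1/m$, the empirical measure differs from the invariant measure of the SDE by at most $(\ln m)^{q}/(m\eta)$ on every box, where $q$ depends only on $d$. Up to logarithms, the error is $\eta$ instead of $\eta^{1/2}$ when $m=[\eta^{-2}]$, and it is $1/m$ for the largest permitted step. The sign rule is explicit, does not depend on the test function, and evaluates the drift only at the iterates. Among rules that control the same random fraction of the signs, the bound is optimal up to logarithms.
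\end{abstract}
\begin{keyword} Euler--Maruyama scheme; Invariant measure; Stein's equation; Discrepancy; Online vector balancing
\MSC primary 65C30; 60H35; secondary 11K38; 65C05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $X$ solve the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=g(X_t)\,dt+\sigma\, dB_t
\end{equation}
on $\R^d$, with a standard Brownian motion $B$ and an invertible matrix $\sigma$. We assume that, for some $L,K_1>0$, $K_2\ge0$ and all $x,y\in\R^d$,
\begin{equation}\label{diss}
|g(x)-g(y)|\le L|x-y|,\qquad \langle g(x)-g(y),x-y\rangle\le-K_1|x-y|^2+K_2 .
\end{equation}
For an integer $s\ge1$, we say that $(\mathrm H_s)$ holds if, in addition, $g\in C^s$ and its derivatives of orders $1,\dots,s$ are bounded. The SDE has a unique invariant probability measure $\pi$. One usually estimates $\pi(h)$ by
\[
\Pi_m(h)=\frac1m\sum_{k=0}^{m-1}h(\theta_k),\qquad
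\theta_{k+1}=\theta_k+\eta g(\theta_k)+\sqrt\eta\,\sigma\xi_{k+1},
\]
where the $\xi_k$ are independent standard normal vectors. The error is analysed through the solution $\varphi$ of Stein's equation
\begin{equation}\label{stein}
h-\pi(h)=\A\varphi:=\langle g,\nabla\varphi\rangle+\tfrac12\Delta_\sigma\varphi,\qquad
\Delta_\sigma\varphi=\langle\sigma\sigma^T,\nabla^2\varphi\rangle_{\mathrm{HS}} .
\end{equation}
For $m=[\eta^{-2}]$, Lu, Tan and Xu \cite{LTX22} and Fan, Hu and Xu \cite{FHX22} use the decomposition
\begin{equation}\label{dec}
\Pi_m(h)-\pi(h)=-\frac1{m\sqrt\eta}\sum_{k=0}^{m-1}\langle\nabla\varphi(\theta_k),\sigma\xi_{k+1}\rangle+\text{remainder},
\end{equation}
whose first term has order $\eta^{1/2}$ and whose remainder has order $\eta$. They derive Cram\'er-type moderate deviations from it, with a view to inference on $\pi(h)$. The resulting confidence intervals have length of order $\eta^{1/2}$.

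Those results describe the error of order $\eta^{1/2}$. Here we ask whether it has to be accepted. Each summand in \eqref{dec} is odd in $\xi_{k+1}$, which suggests the scheme
\begin{equation}\label{em}
\theta_{k+1}=\theta_k+\eta g(\theta_k)+\sqrt\eta\,\varepsilon_{k+1}\sigma\xi_{k+1},\qquad \varepsilon_{k+1}\in\{-1,1\}.
\end{equation}
We allow only a few signs to be chosen. Let $(\iota_k)$ be independent Bernoulli variables with mean $\sqrt\eta$, with $\theta_0$, $(\iota_k)$ and $(\xi_k)$ independent. A sign rule is \emph{admissible} if $\varepsilon_k$ is a measurable function of $\theta_0$ and $(\iota_j,\xi_j)_{j\le k}$, and $\varepsilon_k=1$ whenever $\iota_k=0$. From now on $\Pi_m$ is the empirical measure of \eqref{em}. Its discrepancy is
\[
D(\Pi_m)=\sup_R|\Pi_m(R)-\pi(R)|,
\]
where $R$ ranges over all boxes, that is, products of bounded or unbounded intervals.

Under $(\mathrm H_d)$, and for large $m$ with $m^{-1}\le\eta\le(\ln m)^{-18(d+2)}$, we construct an admissible rule for which
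\begin{equation}\label{intro}
D(\Pi_m)\le\frac{(\ln m)^q}{m\eta}
\end{equation}
with probability at least $1-1/m$. The bound contains neither the central limit term $(m\eta)^{-1/2}$ nor a bias term, although $\pi$ is the invariant measure of the SDE itself. For $m=[\eta^{-2}]$, the exponent of $\eta$ is doubled. With a step that is a negative power of $\ln m$, the iterates form a low-discrepancy point set for $\pi$. The rule uses neither $h$, $\varphi$ nor $\pi$, and $g$ need not be a gradient or contractive.

We compare \eqref{intro} with earlier work. For the usual scheme, balancing bias and variance gives the rate $m^{-1/3}$; see \cite{LP02,MST10}. Multilevel extrapolation brings it close to $m^{-1/2}$ \cite{PP18}. Variance reduction by non-reversible drifts and by sharing noise between chains has recently been studied in \cite{NWWZ26,F26}. For Markov chains driven by quasi-random inputs, consistency was proved in \cite{CDO11}. Dick, Rudolf and Zhu \cite{DRZ16} showed that inputs with discrepancy close to $m^{-1/2}$ exist for uniformly ergodic chains, and came close to $m^{-1}$ under a restrictive additional condition. For the Langevin algorithm with a strongly convex potential, Liu \cite{L23} obtained a fluctuation term close to $m^{-1}$, but the bias remains.

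Errors of order one over time are known for rotor walks on finite state spaces \cite{HP10}. They also occur, for finitely many eigenfunctions, in the self-repelling diffusions of \cite{BG17}. Low-discrepancy sets exist for general measures \cite{ABN18}, by constructions that start from the measure. When the score of $\pi$ is known, kernel methods can correct a sample by reweighting or compressing it \cite{OGC17,LDM24}. We know of no earlier bound like \eqref{intro} for the unweighted iterates of a discretized SDE.

Our rule builds on online discrepancy theory. The hyperbolic cosine potential goes back to Spencer \cite{S77}. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR19} thin independent uniform points by controlling their Haar coefficients. Bansal, Jiang, Singla and Sinha \cite{BJSS20} combine the potential with the Haar system to colour independent points. Three further difficulties arise here. The target measure is unknown. The points depend on the earlier signs. Finally, the bias comes from terms that are even in $\xi_{k+1}$, which no sign can cancel within one step. We deal with the first by balancing the defects in a discrete It\^o formula. We deal with the other two by averaging over the position of the chain after a short delay.

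Throughout, $\PP(|\theta_0|>t)\le2e^{-c_0t^2}$ for some $c_0>0$ and all $t>0$. This covers a deterministic start and, by Lemma \ref{lmom}, the stationary start of \cite{LTX22,FHX22}. The positive constants $c,C$ depend only on $d,g,\sigma,c_0$, and the exponent $q$ depends only on $d$. All three may change from one occurrence to the next. We write $\|h\|_{C^s}$ for the largest supremum norm of the derivatives of $h$ of orders $0,\dots,s$, and $e_1,\dots,e_d$ for the standard basis.

\section{Main results}

The \emph{balancing rule} is defined in Section \ref{srule}. It has one parameter $\Lambda$, which fixes both the maximal length of the run and the confidence level. We assume that
\begin{equation}\label{range}
\Lambda\ge\Lambda_0,\qquad e^{-\Lambda}\le\eta\le\Lambda^{-18(d+2)},
\end{equation}
where $\Lambda_0$ is a sufficiently large constant depending on $d,g,\sigma,c_0$.

\begin{theorem}\label{th1}
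Assume $(\mathrm H_d)$ and \eqref{range}, and use the balancing rule. With probability at least $1-e^{-\Lambda}$,
\[
D(\Pi_m)\le\frac{\Lambda^q}{m\eta}\qquad\text{for all }1\le m\le e^\Lambda .
\]
\end{theorem}

The same rule applies to less regular drifts. Set
\[
D_s(\Pi_m)=\sup\big\{|\Pi_m(h)-\pi(h)|:\ \|h\|_{C^s}\le1\big\}.
\]

\begin{theorem}\label{th2}
Assume $(\mathrm H_s)$ for some $s\in\{1,\dots,d\}$ and \eqref{range}, and use the balancing rule. With probability at least $1-e^{-\Lambda}$,
\[
D_s(\Pi_m)\le\frac{\Lambda^q}{(m\eta)^{s/d}}\qquad\text{for all }1\le m\le e^\Lambda .
\]
\end{theorem}

The choice $\Lambda=2|\ln\eta|$ covers the run length of \cite{LTX22,FHX22}.

\begin{corollary}\label{co1}
Assume $(\mathrm H_s)$ with $s\le d$. Let $\eta$ be small, $m=[\eta^{-2}]$ and $\Lambda=2|\ln\eta|$. Under the balancing rule,
\[
\PP\big(D_s(\Pi_m)>\eta^{s/d}|\ln\eta|^q\big)\le\eta^2 .
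\]
If $s=d$, then also $\PP\big(D(\Pi_m)>\eta|\ln\eta|^q\big)\le\eta^2$.
\end{corollary}

For $s>d/2$, the quantity $\eta^{-1/2}(\Pi_m(h)-\pi(h))$, which is asymptotically normal for the usual scheme, therefore tends to zero in probability, uniformly in $\|h\|_{C^s}\le1$. Since there is no bias term, it is better still to take a much larger step.

\begin{corollary}\label{co2}
Assume $(\mathrm H_s)$ with $s\le d$. Let $m$ be large, $\Lambda=\ln m$ and $\eta=(\ln m)^{-18(d+2)}$. Under the balancing rule,
\[
\PP\big(D_s(\Pi_m)>m^{-s/d}(\ln m)^q\big)\le m^{-1}.
\]
If $s=d$, then also $\PP\big(D(\Pi_m)>m^{-1}(\ln m)^q\big)\le m^{-1}$.
\end{corollary}

The next theorem shows that Theorem \ref{th1} and Corollary \ref{co2} are sharp up to the powers of $\Lambda$. Its first part is classical.

\begin{theorem}\label{th3}
Assume \eqref{diss}.

(i) The empirical measure $\Pi$ of any $m$ points satisfies $D(\Pi)\ge1/m$ and $D_s(\Pi)\ge c\,m^{-s/d}$ for $1\le s\le d$.

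(ii) For every bounded, Lipschitz, non-constant $h$ there is $c_h>0$ such that, for all $\eta\le c_h$, all $m\ge1/\eta$ and every admissible rule,
\[
\PP\Big(|\Pi_m(h)-\pi(h)|\ge\frac{c_h}{m\eta}\Big)\ge c_h .
\]
A bound of the same form holds for $D(\Pi_m)$.
\end{theorem}

\begin{remark}
The rule needs no evaluation of $g$ beyond those made by the scheme. In the setting of Corollary \ref{co2}, it reads and updates at most $(\ln m)^q$ counters per step. Nevertheless, the results are asymptotic in fixed dimension, and the exponents we obtain are far too large for numerical use. For $s\le d/2$, Theorem \ref{th2} does not improve on the central limit rate of the usual scheme for a single test function.
\end{remark}

\section{The balancing rule}\label{srule}

Put
\[
\delta=\sqrt\eta,\qquad\kappa=\Lambda^{-(d+2)},\qquad r_0=\kappa^4,\qquad\lambda=\kappa\delta,\qquad\mathcal B=\{x:|x|\le\Lambda\}.
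\]
By \eqref{range}, $\delta\le\kappa^9$.

\emph{\textbf{a)} Wavelets.} Fix a Daubechies scaling function $\psi_0$ and the associated wavelet $\psi_1$ \cite{D92}. We take them compactly supported and of class $C^3$, with $\sum_{n\in\mathbf Z}\psi_0(t-n)=1$ and with $\psi_1$ orthogonal to the polynomials of degree at most $d+2$. An orthogonal basis of $L^2(\R^d)$ is formed by the functions
\[
f_i(x)=\prod_{j=1}^d\psi_{\alpha_j}(x_j/r_{i,j}-n_j),\qquad\alpha\in\{0,1\}^d,\quad n\in\mathbf Z^d,
\]
where $r_{i,j}=r_0$ if $\alpha_j=0$, and $r_{i,j}\in\{r_0,r_0/2,r_0/4,\dots\}$ if $\alpha_j=1$. We call $f_i$ a wavelet if $\alpha\ne0$ and a scaling function if $\alpha=0$. Wavelets that differ only in $n$ form a \emph{level}. Put
\[
r_i=\min_jr_{i,j},\qquad\nu_i=\prod_jr_{i,j}=\int f_i^2 .
\]
For a wavelet, the minimum is attained at some $j$ with $\alpha_j=1$, called the fine direction.

\emph{\textbf{b)} Vector fields.} The gradients of the scaling functions are handled by a construction of Lemari\'e-Rieusset \cite{LR92}. The function $\psi_-(t)=\sum_{n\ge0}\psi_0'(t-n)$ has compact support, and
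\begin{equation}\label{psim}
\psi_0'=\psi_--\psi_-(\cdot-1).
\end{equation}
For $i=(n,j)\in\mathbf Z^d\times\{1,\dots,d\}$, let $\nu_i=r_0^d$ and
\[
V_i(x)=e_j\,\psi_-(x_j/r_0-n_j)\prod_{j'\ne j}\psi_0(x_{j'}/r_0-n_{j'}).
\]
Write $S_i$ for the smallest closed box containing the support of $f_i$ or $V_i$. Let $I_V$ index the fields with $S_i\cap\mathcal B\ne\emptyset$. Let $I_W$ index the wavelets with $S_i\cap\mathcal B\ne\emptyset$ and $r_i\ge e^{-2\Lambda}$. The set $I=I_V\cup I_W$ has at most $e^{3d\Lambda}$ elements, and $I_W$ meets at most $C\Lambda^d$ levels. Within one level, and within $I_V$, each point lies in at most $C$ of the boxes $S_i$.

\emph{\textbf{c)} Correctors.} Let $\K$ be the kernel on $\R^d$ whose Fourier transform at $\omega$ is
\[
\frac{u}{e^u-1},\qquad u=\frac\eta2|\sigma^T\omega|^2 .
\]
Let $\K^\circ(x)=\K(x)\mathbf 1_{\{|\sigma^{-1}x|\le\delta\Lambda\}}$. For $i\in I_W$, put
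\[
\chi_i^\circ=\mathbf 1_{\{r_i\ge\eta\}}\,\K^\circ*f_i-\frac\eta2\Delta_\sigma f_i,\qquad
w_i=\max\Big\{\frac\delta{r_i},\frac{\delta^2}{r_i^2}\Big\}.
\]
The corrector $\chi_i^\circ$ replaces $f_i$ in It\^o's formula. It allows us to work at scales below the length $\delta$ of one step.

\emph{\textbf{d)} Counters and signs.} Given $x,z\in\R^d$, write $x'=x+\eta g(x)$ and $y=x'+\delta\sigma z$. If $|z|>\Lambda$, let $v_i(x,z)=0$. Otherwise let
\[
v_i(x,z)=w_i^{-1}\big(\chi_i^\circ(y)-\chi_i^\circ(x)-\eta\A f_i(x)\big)
\]
for $i\in I_W$, and
\[
v_i(x,z)=\frac1\delta\int_0^1\langle V_i(x+t(y-x)),y-x\rangle\,dt-\delta\langle g(x),V_i(x)\rangle-\frac\delta2\langle\sigma\sigma^T,\nabla V_i(x)\rangle_{\mathrm{HS}}
\]
for $i\in I_V$. The counters are
\[
Z_{i,0}=0,\qquad Z_{i,k+1}=Z_{i,k}+v_i(\theta_k,\varepsilon_{k+1}\xi_{k+1}).
\]
When $\iota_{k+1}=1$, the balancing rule takes for $\varepsilon_{k+1}$ the sign $\varepsilon$ that minimizes
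\begin{equation}\label{rule}
\sum_{i\in I}\sinh(\lambda Z_{i,k})\,v_i(\theta_k,\varepsilon\xi_{k+1}).
\end{equation}
In case of a tie, and when $\iota_{k+1}=0$, it takes $\varepsilon_{k+1}=1$.

A level with $r_i\ge\eta$ contributes at most $C(\Lambda/\delta)^d$ non-zero values $v_i(x,z)$. Any other level contributes at most $C$, and so does $I_V$. Hence each step involves at most $C(\Lambda^2/\delta)^d$ counters.

\section{Preliminary lemmas}

Set $\zeta_k=\varepsilon_k\xi_k$, and let $\F_k$ be generated by $\theta_0,\zeta_1,\dots,\zeta_k$. We write $\xi$ for a standard normal vector, $\gamma_t$ for the density of $\sqrt t\,\sigma\xi$, and $H_tF=\gamma_t*F$.

\begin{lemma}\label{lmom}
For every admissible rule, the law of $\zeta_{k+1}$ given $\F_k$ has a density $1+\delta\beta_k$ with respect to the law of $\xi$, where $\beta_k$ is odd and $|\beta_k|\le1$. If \eqref{diss} holds and $\eta$ is small, then $\PP(|\theta_k|>t)\le2e^{-ct^2}$ for all $k$ and $t>0$.
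\end{lemma}

\begin{proof}
Condition on $\theta_0$ and $(\iota_j,\xi_j)_{j\le k}$. Let $\varepsilon(z)$ be the sign chosen if $\iota_{k+1}=1$ and $\xi_{k+1}=z$. The density is then $1+\delta(\varepsilon(z)-\varepsilon(-z))/2$. Averaging given $\F_k$ proves the first claim.

In particular $|\E(\zeta_{k+1}|\F_k)|\le C\delta$. Let $O_0=0$ and
\[
O_{k+1}=(1-\eta)O_k+\delta\sigma\big(\zeta_{k+1}-\E(\zeta_{k+1}|\F_k)\big).
\]
Each $O_k$ is a weighted sum of conditionally subgaussian martingale differences, so its subgaussian norm is at most $C$. By \eqref{diss}, $|x+\eta g(x)|\le(1-c\eta)|x|+C\eta$. Hence
\[
|\theta_{k+1}-O_{k+1}|\le(1-c\eta)|\theta_k-O_k|+C\eta(1+|O_k|).
\]
The triangle inequality for the subgaussian norm completes the proof.
\end{proof}

\begin{lemma}\label{lstein}
Assume $(\mathrm H_s)$ and $\|h\|_{C^s}<\infty$. Then \eqref{stein} has a solution $\varphi\in C^{s+1}$ with
\[
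|\nabla\varphi|\le C\|h\|_\infty,\qquad|\nabla^j\varphi(x)|\le C\|h\|_{C^s}(1+|x|)^{j-1},\quad 2\le j\le s+1 .
\]
\end{lemma}

\begin{proof}
Let $P_t$ be the semigroup of \eqref{sde}. Bismut's formula \cite{EL94} gives $\mathrm{Lip}(P_th)\le Ct^{-1/2}\|h\|_\infty$ for $t\le1$. Under \eqref{diss}, Eberle's theorem \cite{E16} gives $\mathrm{Lip}(P_tf)\le Ce^{-ct}\mathrm{Lip}(f)$ for every Lipschitz $f$. Hence $\varphi=-\int_0^\infty(P_th-\pi(h))\,dt$ is a weak solution of \eqref{stein} with Lipschitz constant at most $C\|h\|_\infty$.

Fix $x$ and let $r=(1+|x|)^{-1}$. On the unit ball, the function $u(y)=(\varphi(x+ry)-\varphi(x))/r$ is bounded by $C\|h\|_\infty$ and solves
\[
\tfrac12\Delta_\sigma u+\langle rg(x+ry),\nabla u\rangle=r\big(h(x+ry)-\pi(h)\big).
\]
The coefficients are bounded in $C^s$, uniformly in $x$. The interior Schauder estimates \cite{GT01} bound $u$ in $C^{s+1,1/2}$ near the origin by $C\|h\|_{C^s}$. Scaling back gives the claim.
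\end{proof}

For the rest of this section and in the next two, \eqref{range} holds. We call a quantity \emph{negligible} if it is at most $Ce^{-c\Lambda^2}$. It remains negligible when multiplied by $e^{C\Lambda}$.

The wavelet $\psi_1$ is the $(d+3)$-th derivative of a function supported in the same interval. Integration by parts therefore gives, for every wavelet $f_i$ of type $\alpha$ and every multi-index $p$ with $p_j\le(d+3)\alpha_j$,
\begin{equation}\label{wav}
\Big|\int Ff_i\Big|\le C\prod_jr_{i,j}^{p_j}\int_{S_i}|\partial^pF| .
\end{equation}
Next, $u/(e^u-1)$ with $u=\frac12\sum_j\omega_j^2$ is analytic in the tube $|\mathrm{Im}\,\omega|<\sqrt{2\pi}$, and has Gaussian decay in $\mathrm{Re}\,\omega$. A shift of contour gives
\begin{equation}\label{kdec}
|\K(x)|\le C\delta^{-d}\exp(-2|\sigma^{-1}x|/\delta).
\end{equation}
Comparing Fourier transforms shows that the untruncated corrector $\chi_i=\K*f_i-\frac\eta2\Delta_\sigma f_i$ satisfies
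\begin{equation}\label{cor}
H_\eta\chi_i=\K*f_i=\chi_i+\frac\eta2\Delta_\sigma f_i,\qquad\frac1\eta\int_0^\eta H_t\chi_i\,dt=f_i .
\end{equation}

In the next three lemmas, the only assumption on the drift is that
\begin{equation}\label{bdd}
g\text{ is }L\text{-Lipschitz and }|g|\le C\Lambda .
\end{equation}
A \emph{weight} is a positive $C^1$ function $\rho$ with $|\nabla\ln\rho|\le\kappa^{-3}$. We write
\[
\|F\|_\rho=\int|F|\rho\,dx,\qquad\mu_i=\nu_i\rho_i,
\]
where $\rho_i$ is the value of $\rho$ at the centre of $S_i$. A weight varies by a bounded factor on sets of diameter $Cr_0$, and
\begin{equation}\label{shift}
\|F(\cdot+u)\|_\rho\le e^{|u|/r_0}\|F\|_\rho .
\end{equation}
Since $\delta/r_0\le\kappa^5$, convolution with $\K$, or with $\gamma_t$ for $t\le\eta$, has norm at most $C$ for $\|\cdot\|_\rho$. For $0\le t\le1$, the map $x\mapsto x+t\eta g(x)$ is a bi-Lipschitz bijection with Jacobian $1+O(\eta)$. It sends $\rho\,dx$ to
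\begin{equation}\label{push}
\big(1+O(\eta\Lambda\kappa^{-3})\big)\rho\,dx .
\end{equation}

\begin{lemma}\label{lsize}
Assume \eqref{bdd}. Let $b_i(x)=\E v_i(x,\xi)$ and $\bar v_i(x)=\E|v_i(x,\xi)|$. For all $i\in I$ we have $|v_i|\le C\Lambda$ and $|b_i|\le C\delta\Lambda$. For every weight $\rho$,
\[
\|\bar v_i\|_\rho\le C\mu_i,\qquad\|b_i\|_\rho\le C\delta\Lambda\mu_i,\qquad\Big|\int b_i\rho\,dx\Big|\le C\delta\kappa\Lambda\mu_i .
\]
\end{lemma}

\begin{proof}
Define, for all $z\in\R^d$,
\begin{align*}
v_i^0(x,z)&=w_i^{-1}\big(\chi_i(y)-\chi_i(x)-\eta\A f_i(x)\big),&& i\in I_W,\\
v_i^0(x,z)&=\langle V_i(x'),\sigma z\rangle+\frac\delta2\big\langle\nabla V_i(x),\sigma zz^T\sigma^T-\sigma\sigma^T\big\rangle_{\mathrm{HS}},&& i\in I_V .
\end{align*}
In this proof, $F\preceq a$ means that both $\sup|F|\le Ca$ and $\|F\|_\rho\le Ca\mu_i$.

Let $i\in I_W$ and $r=r_i$. Then $\nabla^jf_i\preceq r^{-j}$ for $j\le3$, so $\eta\A f_i\preceq w_i$. If $r<\delta$, then $\chi_i\preceq w_i$. If $r\ge\delta$, then $\nabla\chi_i\preceq w_i/\delta$, and we use $|y-x|\le C\delta(1+|z|)$. In both cases \eqref{shift} and \eqref{push} give $v_i^0(\cdot,z)\preceq e^{|z|}$. For $i\in I_V$ this bound is immediate. The same pointwise estimates, with $\chi_i^\circ$ in place of $\chi_i$, give $|v_i|\le C\Lambda$.

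We claim that
\begin{equation}\label{pert}
\E|v_i(\cdot,\xi)-v_i^0(\cdot,\xi)|\preceq\delta\kappa .
\end{equation}
The event $|\xi|>\Lambda$ contributes a negligible factor, which is smaller than $\eta\le\delta\kappa$. Suppose that $|z|\le\Lambda$. For $i\in I_W$ we have $w_i^{-1}(\chi_i-\chi_i^\circ)\preceq\eta$. Indeed, if $r<\eta$, then $w_i^{-1}\le\eta$. If $r\ge\eta$, then $w_i^{-1}\le\delta^{-1}$, and \eqref{kdec} gives $(\K-\K^\circ)*f_i\preceq e^{-3\Lambda/2}\le\eta^{3/2}$. For $i\in I_V$, Taylor's formula gives
\[
v_i(\cdot,z)-v_i^0(\cdot,z)\preceq\eta\,(\Lambda r_0^{-1}+r_0^{-2})(1+|z|)^3,
\]
and $\eta r_0^{-2}\le\delta\kappa$. This proves \eqref{pert}, and with it the bound on $\bar v_i$.

It remains to estimate $b_i^0(x)=\E v_i^0(x,\xi)$. This function vanishes for $i\in I_V$. For $i\in I_W$, \eqref{cor} gives
\[
w_ib_i^0(x)=\K*f_i(x')-\K*f_i(x)-\eta\langle g(x),\nabla f_i(x)\rangle .
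\]
Hence $b_i^0\preceq\eta\Lambda/(rw_i)\le\delta\Lambda$. Now integrate against $\rho$. Apply \eqref{push} to the first two terms. In the third, integrate by parts and use $|\mathrm{div}(g\rho)|\le C\Lambda\kappa^{-3}\rho$. Since $\eta/w_i\le\delta r_0$, we obtain
\[
\Big|\int b_i^0\rho\,dx\Big|\le Cw_i^{-1}\eta\Lambda\kappa^{-3}\mu_i\le C\delta\kappa\Lambda\mu_i .\qedhere
\]
\end{proof}

The next lemma is the key estimate. It says that, after averaging over the position, a change of sign has an effect on every linear combination of the counters.

\begin{lemma}\label{lctrl}
Assume \eqref{bdd}. For $a\in\R^I$, let
\[
N_a(x)=\E\Big|\sum_{i\in I}a_i\big(v_i(x,\xi)-v_i(x,-\xi)\big)\Big| .
\]
Then $\|N_a\|_\rho\ge c\Lambda^{-d}\sum_{i\in I}|a_i|\mu_i$ for every weight $\rho$.
\end{lemma}

\begin{proof}
Put
\[
f=\sum_{I_W}\frac{a_i}{w_i}f_i,\qquad\chi=\sum_{I_W}\frac{a_i}{w_i}\chi_i,\qquad V=\sum_{I_V}a_iV_i,
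\]
and let $A_W$ and $A_V$ be the sums of $|a_i|\mu_i$ over $I_W$ and $I_V$. Define
\[
\Omega(x,u)=\chi(x+\delta u)-\chi(x-\delta u)+2\langle V(x),u\rangle,\qquad G=\int_{|u|\le1}\|\Omega(\cdot,u)\|_\rho\,du .
\]
We have $\sum_ia_i(v_i^0(x,z)-v_i^0(x,-z))=\Omega(x',\sigma z)$. The density of $\sigma\xi$ is bounded below on the unit ball, so \eqref{push} and \eqref{pert} give
\[
\|N_a\|_\rho\ge cG-C\delta\kappa(A_W+A_V).
\]
It therefore suffices to prove that $A_W+A_V\le C\Lambda^dG$. Write $G'=G+A_V$.

\emph{\textbf{a)} Differences of $\chi$.} Let $\omega(u)=\|\chi(\cdot+u)-\chi\|_\rho$. Since $\|V\|_\rho\le CA_V$, the mean of $\omega$ over $\{|u|\le2\delta\}$ is at most $CG'$. By \eqref{shift},
\[
\omega(u)\le\omega(u')+e^{|u'|/r_0}\omega(u-u').
\]
Averaging over $|u'|\le\delta$ gives $\omega(u)\le CG'$ for $|u|\le\delta$. Cutting a general $u$ into pieces of length at most $\delta$, we get
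\begin{equation}\label{mod}
\omega(u)\le C(1+|u|/\delta)\,e^{|u|/r_0}G' .
\end{equation}
By \eqref{cor}, $f=\eta^{-1}\int_0^\eta H_t\chi\,dt$. Also $\int\nabla^3\gamma_t=0$. Hence \eqref{mod} implies
\begin{equation}\label{mod2}
\|\chi-f\|_\rho\le CG',\qquad\|\nabla^3H_t\chi\|_\rho\le Ct^{-3/2}G'\quad(0<t\le\eta).
\end{equation}

\emph{\textbf{b)} Bound for $A_W$.} Fix a level, with $r_i=r$ and $w_i=w$. Let $\Gamma(F)=\sum\rho_i|\int Ff_i|$, the sum being over the indices of $I_W$ in this level. In the fine direction, $f_i$ has mean zero, so we may subtract from $F$ its average over $S_i$ in that direction. This gives the first bound below, and \eqref{wav} gives the second:
\[
\Gamma(F)\le C\sup_{|u|\le Cr}\|F(\cdot+u)-F\|_\rho,\qquad\Gamma(F)\le Cr^3\|\nabla^3F\|_\rho .
\]
Apply them to $F=H_t\chi$. If $r\ge\delta$, then \eqref{mod} gives $\Gamma(f)\le C(r/\delta)G'$. If $r<\delta$, then \eqref{mod} and \eqref{mod2} give
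\[
\Gamma(f)\le\frac{CG'}\eta\int_0^\eta\min\{1,r^3t^{-3/2}\}\,dt\le\frac{Cr^2}\eta G' .
\]
In both cases $\Gamma(f)\le CG'/w$. By orthogonality, $\Gamma(f)=w^{-1}\sum|a_i|\mu_i$. Summing over the levels,
\begin{equation}\label{aw}
A_W\le C\Lambda^dG' .
\end{equation}

\emph{\textbf{c)} Bound for $A_V$.} Let $\psi_+(t)=\int_t^{t+1}\psi_0$, so that $\psi_+'=\psi_0(\cdot+1)-\psi_0$. Integrating by parts and using the orthonormality of the translates of $\psi_0$, we find
\[
\int\psi_-(t)\psi_+(t-n)\,dt=\mathbf 1_{\{n\ge0\}}-\mathbf 1_{\{n\ge1\}}=\mathbf 1_{\{n=0\}} .
\]
For $i=(n,j)\in I_V$, let $Y_i(x)=\psi_+(x_j/r_0-n_j)\prod_{j'\ne j}\psi_0(x_{j'}/r_0-n_{j'})$. Then $\int Y_i\langle V,e_j\rangle=a_i\nu_i$. Moreover $\partial_jY_i$ is a combination of scaling functions, so $\int f\,\partial_jY_i=0$. Put $c_d=2\int_{|u|\le1}u_1^2\,du$. Move the translations in $\Omega$ onto $Y_i$ and expand to first order:
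\[
\int_{|u|\le1}u_j\int Y_i(x)\Omega(x,u)\,dx\,du
=c_da_i\nu_i-c_d\delta\int(\chi-f)\,\partial_jY_i+O\Big(\frac\eta{r_0^2}\int_{S_i'}|\chi|\Big).
\]
Here $S_i'$ is the $Cr_0$-neighbourhood of $S_i$. Take absolute values, multiply by $\rho_i$ and sum over $I_V$. This gives
\[
A_V\le CG+C\frac\delta{r_0}\|\chi-f\|_\rho+C\frac\eta{r_0^2}\|\chi\|_\rho .
\]
Since $\|f\|_\rho\le C(r_0/\delta)A_W$, inequalities \eqref{mod2} and \eqref{aw} yield
\[
A_V\le CG+C\kappa^5\Lambda^d(G+A_V).
\]
Thus $A_V\le CG$ for large $\Lambda$, and \eqref{aw} completes the proof.
\end{proof}

The chain supplies the required average over the position, whatever signs were chosen.

\begin{lemma}\label{lloc}
Assume \eqref{bdd} and consider any admissible rule. Let $\ell=\lceil\kappa^4/\eta\rceil$, $\tau=\ell\eta$ and $k\ge\ell$. Then $\rho=\gamma_\tau(\cdot-\theta_{k-\ell})+e^{-\Lambda^2}$ is a weight. For every bounded measurable $F$ vanishing outside $2\mathcal B$,
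\[
\Big|\E\big(F(\theta_k)\,|\,\F_{k-\ell}\big)-\int F\rho\,dx\Big|\le2\kappa\|F\|_\rho+Ce^{-c\Lambda^2}\|F\|_\infty .
\]
\end{lemma}

\begin{proof}
Note that $\kappa^4\le\tau\le2\kappa^4$. Where $|\sigma^{-1}(x-\theta_{k-\ell})|\le2\Lambda\sqrt\tau$, we have $|\nabla\ln\rho|\le C\Lambda\tau^{-1/2}\le\kappa^{-3}$. Elsewhere $|\nabla\ln\rho|\le e^{\Lambda^2}|\nabla\rho|\le1$. So $\rho$ is a weight.

Condition on $\F_{k-\ell}$ and consider the $\ell$ normalized steps
\[
u_{j+1}=\delta^{-1}\sigma^{-1}(\theta_{j+1}-\theta_j)=\zeta_{j+1}+\delta\sigma^{-1}g(\theta_j),\qquad k-\ell\le j<k .
\]
Let $\Q$ be the law under which they are independent and standard normal. By Lemma \ref{lmom}, their actual law has a density $\mathcal L=\prod_je^{X_j}$ with respect to $\Q$. Each factor has conditional $\Q$-mean one, and $|X_j|\le C\delta\Lambda(1+|u_{j+1}|)$. For $|t|\ge1$ we have $e^{tX}\le1+t(e^X-1)+t^2X^2e^{|tX|}$. Therefore
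\[
\E_\Q\mathcal L^t\le\exp(Ct^2\tau\Lambda^2)\qquad\text{for }1\le|t|\le\kappa^{-2}.
\]
The value $t=2$ gives $\E_\Q\mathcal L^2\le C$. The values $t=\pm\kappa^{-2}$ give
\[
\Q(|\ln\mathcal L|>\kappa)\le2\exp(C\Lambda^2-\kappa^{-1}),
\]
which is negligible because $\kappa^{-1}\ge\Lambda^3$. Under $\Q$, the point $\theta_k$ has density $\gamma_\tau(\cdot-\theta_{k-\ell})$. Split $\E_\Q[F(\theta_k)(\mathcal L-1)]$ according to whether $|\ln\mathcal L|\le\kappa$, and use the Cauchy--Schwarz inequality on the exceptional event. The constant term of $\rho$ adds a negligible multiple of $\|F\|_\infty$.
\end{proof}

We now return to the original drift.

\begin{lemma}\label{lcount}
Assume \eqref{diss} and use the balancing rule. There is an event $\mathcal G$ of probability at least $1-e^{-\Lambda}$ on which, for all $k\le e^\Lambda$ and $i\in I$,
\[
\theta_k\in\mathcal B,\qquad|\xi_k|\le\Lambda,\qquad|Z_{i,k}|\le C\Lambda^{d+3}/\delta .
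\]
\end{lemma}

\begin{proof}
By Lemma \ref{lmom}, the first two properties fail with negligible probability.

Let $M=(3d+3)\Lambda$. Define $U$ by $U(0)=0$ and $U'(t)=\sinh((t\wedge M)\vee(-M))$. Consider a modified scheme, driven by the same variables, with two changes. We compose $g$ with the projection onto $\mathcal B$, and we replace $\sinh$ by $U'$ in \eqref{rule}. The modified drift satisfies \eqref{bdd}. The two schemes agree as long as the original one stays in $\mathcal B$ and the modified counters satisfy $\lambda|Z_{i,k}|\le M$. It is thus enough to prove this last bound, and we work with the modified scheme.

Put $a_{i,k}=U'(\lambda Z_{i,k})$, $a_k=(a_{i,k})_{i\in I}$ and $\Psi_k=\sum_iU(\lambda Z_{i,k})$. For $|t'-t|\le1$,
\begin{equation}\label{uprime}
|U'(t')-U'(t)|\le e\,|t'-t|\,(1+|U'(t)|).
\end{equation}
Let $S(z)=\sum_ia_{i,k}v_i(\theta_k,z)$. By the definition of the rule,
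\[
\E(S(\zeta_{k+1})|\F_k)=(1-\delta)\E S(\xi)+\delta\,\E\min\{S(\xi),S(-\xi)\},
\]
where the expectations on the right are over $\xi$ only. Combine this with Taylor's formula, \eqref{uprime} and $\lambda|v_i|\le C\delta\kappa\Lambda$. We get
\begin{equation}\label{drift}
\frac1\lambda\E(\Psi_{k+1}-\Psi_k|\F_k)\le\Big[\sum_ia_{i,k}b_i-\frac\delta2N_{a_k}+C\delta\kappa\Lambda\sum_i(1+|a_{i,k}|)\bar v_i\Big](\theta_k).
\end{equation}

By Lemmas \ref{lmom} and \ref{lsize}, the increments of $Z_{i,k}$ are bounded by $C\Lambda$, and their conditional means by $C\delta\Lambda$. Azuma's inequality shows that, outside an event of negligible probability, for all $i$,
\begin{equation}\label{slow}
\lambda|Z_{i,k}-Z_{i,(k-\ell)\vee0}|\le C\lambda(\Lambda^2\sqrt\ell+\ell\delta\Lambda)\le\kappa .
\end{equation}
For $k\le e^\Lambda$, the potential $\Psi_k$ and all the sums in \eqref{drift} are bounded by $e^{C\Lambda}$. The exceptional event therefore contributes negligibly to their expectations. In particular, $\E\Psi_k\le e^{3d\Lambda}$ for $k\le\ell$.

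Let $k\ge\ell$ and write $a=a_{k-\ell}$, with coordinates $a_i$. By \eqref{uprime} and \eqref{slow}, outside the exceptional event the bracket in \eqref{drift} is at most
\[
\sum_ia_ib_i-\frac\delta2N_a+C\sum_i(1+|a_i|)\big(\kappa|b_i|+\delta\kappa\Lambda\bar v_i\big).
\]
These three functions are $\F_{k-\ell}$-measurable and vanish outside $2\mathcal B$. Apply Lemma \ref{lloc} to each of them, and then Lemmas \ref{lsize} and \ref{lctrl}. Up to a negligible term, the conditional expectation of their sum at $\theta_k$, given $\F_{k-\ell}$, is at most
\[
-c\delta\Lambda^{-d}\sum_i|a_i|\mu_i+C\delta\kappa\Lambda\sum_i(1+|a_i|)\mu_i .
\]
Now $\kappa\Lambda=\Lambda^{-d-1}$, so the negative term absorbs all the terms containing $|a_i|$. Also $\sum_i\mu_i\le C\Lambda^d\int_{2\mathcal B}\rho\le C\Lambda^d$. Hence $\E\Psi_{k+1}\le\E\Psi_k+1$, and $\E\Psi_k\le2e^{3d\Lambda}$ for all $k\le e^\Lambda$. Markov's inequality gives
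\[
\PP\Big(\max_{k\le e^\Lambda}\max_{i\in I}\lambda|Z_{i,k}|>M\Big)\le\frac{2e^{(3d+1)\Lambda}}{\cosh M-1}\le Ce^{-2\Lambda}.
\]
Since $M/\lambda=(3d+3)\Lambda^{d+3}/\delta$, the lemma follows.
\end{proof}

The last lemma turns the bounds on the counters into an error bound. Let $\varphi$ be as in Lemma \ref{lstein}, and put
\[
c_i=\nu_i^{-1}\int\varphi f_i,\qquad F=\tfrac12\Delta_\sigma\varphi=h-\pi(h)-\langle g,\nabla\varphi\rangle .
\]
The heat equation gives
\begin{equation}\label{duh}
\varphi=H_t\varphi-\int_0^tH_uF\,du,\qquad t>0 .
\end{equation}

\begin{lemma}\label{lerr}
Assume $(\mathrm H_s)$ with $s\le d$, and $\|h\|_{C^s}<\infty$. For every wavelet with $S_i\cap\mathcal B\ne\emptyset$,
\begin{equation}\label{coef}
|c_i|\le\Lambda^q\|h\|_{C^s}\,r_i^{s+2}.
\end{equation}
On $\mathcal G$, for all $m\le e^\Lambda$ and $r_*\in[e^{-2\Lambda},1]$,
\begin{equation}\label{master}
|\Pi_m(h)-\pi(h)|\le\frac{\Lambda^q}{m\eta}\Big(\|h\|_\infty+\sum_{i\in I_W,\ r_i\ge r_*}\frac{|c_i|}{r_i^2}\Big)+\Lambda^q\|h\|_{C^s}\,r_*^s .
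\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lstein}, $|\nabla^sF(x)|\le C\|h\|_{C^s}(1+|x|)^{s+1}$ and $|\nabla^{s+2}H_1\varphi|\le C\|h\|_\infty$. Use \eqref{duh} with $t=1$, and apply \eqref{wav} in the fine direction. We put $s+2$ derivatives on $H_1\varphi$, and $s$ or $s+3$ derivatives on $H_uF$. With $r=r_i$,
\[
|c_i|\le C\Lambda^{s+1}\|h\|_{C^s}\Big(r^{s+2}+r^s\int_0^1\min\{1,r^3u^{-3/2}\}\,du\Big).
\]
The integral is at most $3r^2$, so \eqref{coef} holds.

Write $\varphi=\varphi_0+\sum c_if_i$, where $\varphi_0$ collects the scaling functions and the sum is over all wavelets. When ordered by decreasing $r_i$, the series converges locally uniformly. At most $(n+2)^d$ levels have $r_i=2^{-n}r_0$. So by \eqref{coef} the series may be differentiated twice on $\mathcal B$. There $|\A f_i|\le C\Lambda r_i^{-2}$, and the wavelets with $r_i<r_*$ contribute at most $\Lambda^q\|h\|_{C^s}r_*^s$ to $\Pi_m(\A\varphi)=\Pi_m(h)-\pi(h)$.

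For $i\in I_W$, the counter telescopes on $\mathcal G$:
\[
m\eta\,\Pi_m(\A f_i)=\chi_i^\circ(\theta_m)-\chi_i^\circ(\theta_0)-w_iZ_{i,m}.
\]
Since $|\chi_i^\circ|\le Cr_i^{-2}$ and $w_i/\delta\le r_i^{-2}$, the right-hand side is at most $C\Lambda^{d+3}r_i^{-2}$ in absolute value.

Finally, let $c_n^0$, $n\in\mathbf Z^d$, be the coefficients of $\varphi_0$. By \eqref{psim}, $\nabla\varphi_0=\sum_{i\in I_V}c_i'V_i$ on $\mathcal B$, where
\[
c'_{(n,j)}=(c^0_n-c^0_{n-e_j})/r_0,\qquad|c_i'|\le C\|\nabla\varphi\|_\infty\le C\|h\|_\infty .
\]
On $\mathcal G$, the segments joining successive iterates lie in $\mathcal B$. Hence
\[
m\eta\,\Pi_m(\A\varphi_0)=\varphi_0(\theta_m)-\varphi_0(\theta_0)-\delta\sum_{i\in I_V}c_i'Z_{i,m}.
\]
As $I_V$ has at most $C(\Lambda/r_0)^d$ elements, this is at most $\Lambda^q\|h\|_\infty$ in absolute value. Adding the three contributions proves \eqref{master}.
\end{proof}

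\section{Proof of Theorem \ref{th1}}

We work on the event $\mathcal G$, which does not depend on the box.

\emph{\textbf{a)} Smoothing.} The one-dimensional marginals of $\pi$ have bounded densities. To see this, let $u$ be a function of $x_j$ alone, with $u''$ continuous, non-negative and compactly supported, and $u'(-\infty)=0$. Then $\pi(\A u)=0$ gives
\[
(\sigma\sigma^T)_{jj}\,\pi(u'')\le2\pi(|g|)\int_\R u''.
\]

Given a box $R$, move its faces outwards or inwards by $2e^{-\Lambda}$, and mollify each factor of the indicator at scale $e^{-\Lambda}$. This yields product functions $h^-\le\mathbf 1_R\le h^+$ with
\[
\pi(h^+-h^-)\le Ce^{-\Lambda},\qquad\|h^\pm\|_{C^s}\le Ce^{s\Lambda}\quad(s\le d).
\]
Each factor takes values in $[0,1]$ and has total variation at most $2$. Since $e^{-\Lambda}\le1/(m\eta)$, it suffices to bound the error for $h=h^\pm$. Apply \eqref{master} with $s=1$ and $r_*=e^{-2\Lambda}$. The last term is then at most $\Lambda^qe^{-\Lambda}$, and it remains to prove that
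\begin{equation}\label{goal}
\sum_{i\in I_W}|c_i|\,r_i^{-2}\le\Lambda^q .
\end{equation}

\emph{\textbf{b)} Mixed derivatives.} Define
\[
\|f\|_*=\sum_{\alpha\in\{0,1\}^d}\int|\partial^\alpha f(x)|\,e^{-(|x|-2\Lambda)_+}\,dx .
\]
A translation by $u$ changes this norm by a factor of at most $e^{|u|}$. Hence $\|\nabla^jH_tf\|_*\le Ct^{-j/2}\|f\|_*$ for $t\le1$ and $j\le3$. The product structure of $h$ gives $\|h-\pi(h)\|_*\le C\Lambda^d$.

By Lemma \ref{lstein} with $s=d$, the derivatives of $F$ of orders at most $d$ are bounded by $Ce^{d\Lambda}(1+|x|)^{d+1}$. So $\|F\|_*$ is finite, and the region $|x|>(d+3)\Lambda$ contributes at most $C$ to it. In the remaining region, $g$ and its derivatives up to order $d$ are bounded by $C\Lambda$. Leibniz's rule gives
\[
\|F\|_*\le C\Lambda^d+C\Lambda\|\nabla\varphi\|_* .
\]
On the other hand, \eqref{duh} and $|\nabla\varphi|\le C$ give, for $t\le1$,
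\[
\|\nabla\varphi\|_*\le C\Lambda^dt^{-d/2}+C\sqrt t\,\|F\|_* .
\]
With $t=\Lambda^{-3}$, these two inequalities imply $\|F\|_*\le\Lambda^q$.

\emph{\textbf{c)} Summing the coefficients.} Fix a level, with type $\alpha$, fine direction $j$ and $r_i=r$. Use \eqref{duh} with $t=1$. Apply \eqref{wav} to $H_1\varphi$ with $p=\alpha+2e_j$, and to $H_uF$ with $p=\alpha$ or $p=\alpha+3e_j$. The boxes $S_i$ of $I_W$ in this level lie in $2\mathcal B$ and have bounded overlap. Moreover $\prod_{j'}r_{i,j'}^{\alpha_{j'}}\le r_0^{-d}\nu_i$. The sum of $|c_i|$ over these boxes is therefore at most
\[
Cr_0^{-d}\Big(r^2\Lambda^d+\|F\|_*\int_0^1\min\{1,r^3u^{-3/2}\}\,du\Big)\le\Lambda^qr^2 .
\]
There are at most $C\Lambda^d$ levels, so \eqref{goal} holds. Theorem \ref{th1} is proved.\hfill\qed

\section{Proof of Theorem \ref{th2}}

The claim is trivial if $m\eta\le1$. Otherwise take $r_*=(m\eta)^{-1/d}$, which lies in $[e^{-2\Lambda},1]$. A level with $r_i=r$ contains at most $C(\Lambda/r)^d$ indices of $I_W$. If $\|h\|_{C^s}\le1$, then \eqref{coef} and $s\le d$ give
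\[
\sum_{i\in I_W,\ r_i\ge r_*}|c_i|\,r_i^{-2}\le\Lambda^qr_*^{s-d}=\Lambda^q(m\eta)^{1-s/d}.
\]
Inserting this in \eqref{master} proves the bound on $\mathcal G$, simultaneously for all such $h$.\hfill\qed

\section{Proof of Theorem \ref{th3}}

(i) By Girsanov's theorem, $\pi$ is equivalent to Lebesgue measure. A box shrinking to one of the points gives $D(\Pi)\ge1/m$.

Next, divide $[0,1]^d$ into $N^d$ equal cubes, with $N=\lceil(2m)^{1/d}\rceil$. At least half of them contain none of the points in their interior. Place a smooth bump of height $cN^{-s}$ in each of these, and let $h$ be the sum. Then $\|h\|_{C^s}\le1$ and $\Pi(h)=0$. Also $h\ge cN^{-s}$ on a subset of $[0,1]^d$ whose Lebesgue measure, and hence whose $\pi$-measure, is bounded below. Thus $\pi(h)\ge c\,m^{-s/d}$.

(ii) Let $n=[1/\eta]$ and $S=\eta\sum_{k=m-n}^{m-1}h(\theta_k)$. By Lemma \ref{lmom}, there is a constant $C_1$ with $\PP(|\theta_{m-n}|\le C_1)\ge1/2$. We condition on $\F_{m-n}$ and work on this event. Then $m\eta(\Pi_m(h)-\pi(h))=S-a$ for a known number $a$.

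Let $\Q$ be the law under which $\zeta_{m-n+1},\dots,\zeta_m$ are independent and standard normal. Under $\Q$ the last $n$ steps follow the usual scheme. As $\eta\to0$, the variance of $S$ under $\Q$ converges to that of $\int_0^1h(X_t)\,dt$, uniformly over starting points in a ball. The limit is continuous in the starting point. It is positive, because $h$ is not constant and the law of $X$ has full support among the continuous paths from that point. As $|S|\le\|h\|_\infty$, there is $c_h>0$ such that, for small $\eta$ and every $a$, the event $E=\{|S-a|\ge c_h\}$ satisfies $\Q(E)\ge c_h$.

The actual conditional law has the density $\mathcal L=\prod_k(1+\delta\beta_k(\zeta_{k+1}))$ with respect to $\Q$. Since each $\beta_k$ is odd and bounded by one, $\E_\Q\mathcal L^{-1}\le(1-\eta)^{-n}\le C$. By the Cauchy--Schwarz inequality,
\[
\Q(E)^2\le C\,\PP(E\,|\,\F_{m-n}).
\]
This proves the first claim, after decreasing $c_h$. Finally, let $\Phi$ be the standard normal distribution function. Then $h(x)=\Phi(x_1)$ is a mixture of indicators of boxes, so $D(\Pi_m)\ge|\Pi_m(h)-\pi(h)|$.\hfill\qed

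\end{document}
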